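\documentclass[11pt]{article}
\usepackage{amsmath,amssymb,amsthm}
\usepackage[margin=1in]{geometry}
\newtheorem{thm}{Theorem}[section]
\newtheorem{lem}[thm]{Lemma}
\newcommand{\E}{\mathrm{E}}
\newcommand{\sgn}{\mathrm{sgn}}
\newcommand{\cI}{\mathcal{I}}
\newcommand{\cF}{\mathcal{F}}
\newcommand{\cG}{\mathcal{G}}
\newcommand{\cV}{\mathcal{V}}
\newcommand{\ip}[2]{\langle #1,#2\rangle}

\title{Marker Selection with Missing or Wrong Subtype Labels in a Gaussian Prognosis Model: An Efficient Algorithm and a Matching Low-Degree Lower Bound}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
Integrative analysis of cancer subtypes presumes that the subtype of every patient is known. In practice, labels can be missing or wrong. This study asks how much label information is needed to identify prognosis-associated genes efficiently. Survival follows a right-censored log-normal AFT (accelerated failure time) model. There are $d$ independent Gaussian covariates, about $d^a$ of them have effects of equal size, and the coefficient vectors of the subtypes are proportional. Two numbers govern the problem. The squared marginal $z$-score of an important gene is about $2r\log d$, and the second-order information, which requires no labels, is about $d^b$. For $a<b<\min(2a,1)$, an explicit threshold $r^*(a,b)$ is derived. Above it, given the score function and a mild follow-up condition, a nearly linear-time procedure identifies the important genes exactly. Below it, if the noise variance is not polynomially small, no polynomial in the covariates of degree up to a small power of $d$ does asymptotically better than the zero estimate, although exhaustive search still succeeds. The same theorems close the gap between the known algorithmic and low-degree bounds for semi-supervised sparse Gaussian classification.
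\end{abstract}

\section{Introduction}

Subtypes of one cancer can differ in their genetic basis. A gene may shorten survival in one subtype, have no effect in a second, and prolong survival in a third. Liu et al.\ (2013) describe such data by an AFT model with subtype-specific coefficients and select genes by analyzing all subtypes together. They point out that the recorded subtypes may be incomplete or incorrect, and they leave this difficulty aside. It is most serious when the effects of a gene cancel across subtypes. Such a gene is invisible to a regression that ignores the labels, and its marginal signal fades as the labels deteriorate.

Without labels, the data follow a mixture of sparse regressions (St\"adler et al.\ 2010). For a symmetric mixture with $k$ important genes, the sample size needed by exhaustive search grows like $k$, whereas that needed by known efficient methods grows like $k^2$. Fan et al.\ (2018), Brennan and Bresler (2020), and Arpino and Venkataramanan (2023) give evidence that this gap is intrinsic. Labels can therefore be necessary for computation even when they are statistically redundant. Yi et al.\ (2016) study this effect, at the level of rates, for detection in Gaussian mixtures with corrupted labels.

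The closest work is Azar and Nadler (2024), on sparse Gaussian classification with few labelled subjects. Write $k\approx d^a$, let $2r\log d$ be the squared $z$-score of an important variable, and let $d^b$ be the effective unlabelled sample size. For $a<1/2$ and $a<b<2a$, they give an efficient method for $r>1-b$ and a low-degree lower bound for detection for $r<1/2-a$. The range in between is left open. A similar gap appears in ordinary sparse regression. There the low-degree bounds of Bandeira et al.\ (2022) and Arpino and Venkataramanan (2023) pass through detection, and they reach the constant of the known recovery algorithms only as $a\to0$.

In this study, the boundary is determined for every $0<a<1$, in a formulation that includes censored survival data with missing or wrong labels. For $a<b<\min(2a,1)$, it is
\begin{equation}\label{rstar}
r^*(a,b)=
\begin{cases}
\left(\sqrt{1+b-2a}-\sqrt{b-a}\right)^2, & b\le (1+2a)/3,\\[2pt]
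(1-b)/2, & b\ge (1+2a)/3.
\end{cases}
\end{equation}
For $r>r^*$, a two-step procedure finds the important genes exactly. It requires the score function and a mild condition on follow-up. For $r<r^*$, all estimates of low polynomial degree fail, provided that the noise variance is not polynomially small. The threshold lies strictly between the two bounds of Azar and Nadler (2024).

The idea of screening with labels and then refining without them is due to Azar and Nadler (2024). Their screening keeps nearly all important genes. Near the threshold, the screening used here keeps a vanishing fraction of them, at the cutoff that Donoho and Jin (2009) found optimal for classification with rare and weak features. The lower bound starts from the cumulant inequality of Schramm and Wein (2022). The new step is a decomposition of the data that reveals a slightly improved version of all $z$-scores and leaves the signal with a product posterior. The constant $r^*$ then comes from an exact calculation for that posterior, and the cumulants need only be bounded up to factors of order $d^{o(1)}$ and powers of the degree.

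The setting is idealized. Covariates are independent and Gaussian, errors are normal, nonzero effects have equal size, and the coefficient vectors of different subtypes are proportional. The computational lower bound is a theorem about polynomial estimates. Such bounds are standard evidence of hardness, but they do not cover all polynomial-time algorithms.

\section{Integrative Analysis with Unreliable Subtype Labels}

\subsection{Data and model settings}

Consider $n$ iid subjects. Each has a covariate vector $X\sim N(0,I_d)$, with one component per gene, and a true subtype $Z$ taking one of $M$ values. The logarithm of failure time is
\begin{equation}\label{aft}
T=\theta_Z X'v+\sigma\varepsilon,\qquad
v\in\cV=\left\{v\in\{0,\pm k^{-1/2}\}^d:\|v\|=1\right\},
\end{equation}
where $\varepsilon\sim N(0,1)$. Subtype $m$ thus has coefficient vector $\theta_mv$. The $\theta_m$'s may be zero or have different signs. The support $S$ of $v$ is the set of $k$ important genes. Put $\rho=\max_m|\theta_m|$, and fix the scale by $\sigma^2=1-\rho^2>0$.

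Let $C$ be the logarithm of censoring time, and let $W$ be the recorded label, which may be missing, coarse or wrong. The triple $(Z,W,C)$ has an arbitrary joint distribution, and $X$, $\varepsilon$ and $(Z,W,C)$ are independent. We observe $X$ and
\[
O=(Y,\delta,W),\qquad Y=\min(T,C),\quad \delta=1\{T\le C\}.
\]
All distributions may change with $d$.

\subsection{Two sources of information}\label{info}

The first source is the marginal association between genes and outcome. Define the score and its information by
\[
s(O)=\E(X'v\mid O),\qquad \cI=\E s(O)^2 .
\]
Neither depends on $v$.

The main example has two equally frequent subtypes $Z=\pm1$, opposite effects $\theta_Z=\rho Z$, and $C$ independent of $(Z,W)$. A subject is labelled with probability $f$, independently of $Z$, and a label is wrong with probability $e<1/2$. Code a missing label as $W=0$. Here $T$ is standard normal and independent of $(Z,W,C)$, and $\E(X'v\mid T,Z)=\rho ZT$. Hence
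\begin{equation}\label{score}
s(O)=\rho(1-2e)W\left\{\delta Y+(1-\delta)\frac{\Phi'(Y)}{1-\Phi(Y)}\right\},\qquad
\cI=\rho^2f(1-2e)^2I_C .
\end{equation}
The constant $I_C$ is the second moment of the expression in braces. It is the Fisher information for location of a censored normal observation, and it equals one without censoring.

The second source is the covariance of genes among subjects who fail early. Let $\psi(O)=\delta\,1\{Y\le-2\}$, which does not involve the label. Then
\begin{equation}\label{second}
\E\{\psi(O)(XX'-I_d)\}=\gamma vv',\qquad \gamma=\E[\psi(O)\{(X'v)^2-1\}].
\end{equation}
With $\sigma_m^2=\theta_m^2+\sigma^2\le1$, we have $\E\{(X'v)^2-1\mid T,Z,C\}=(\theta_Z^2/\sigma_Z^2)(T^2/\sigma_Z^2-1)$. This is nonnegative for $T\le-2$, and so
\begin{equation}\label{gam}
\gamma\ge3\Phi(-2)\,\rho^2\,P(|\theta_Z|=\rho,\ C\ge-2).
\end{equation}
The effective sample size for this source is therefore $N=n\rho^4$.

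\subsection{Latent variable formulation}

Let $\varepsilon_1,\varepsilon_2$ be independent standard normal variables, and put $U=\rho X'v+\sigma\varepsilon_1$. Model (\ref{aft}) can be generated as
\[
T=(\theta_Z/\rho)U+\sigma(1-\theta_Z^2/\rho^2)^{1/2}\varepsilon_2 .
\]
The Gaussian vector $X-\rho Uv$ is then independent of $(U,O)$. Thus (\ref{aft}) is the case $\omega=\rho^2$ of
\begin{equation}\label{latent}
X_i=\rho U_iv+(I_d-\omega vv')^{1/2}G_i,\qquad i=1,\dots,n .
\end{equation}
Here the pairs $(U_i,O_i)$ are iid with a distribution free of $v$, and the $G_i\sim N(0,I_d)$ are independent of them and of each other. In this formulation $s(O)=\rho\E(U\mid O)$, and (\ref{second}) holds for every bounded $\psi$.

All results are proved for (\ref{latent}). Semi-supervised Gaussian classification is the case in which $\omega=0$, $U$ is uniform on $\{\pm1\}$, and $O$ reveals $U$ with probability $f$. There $\cI=f\rho^2$, and $\psi\equiv1$ gives $\gamma=\rho^2$.

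\section{Marker Selection}

\subsection{Computational algorithm}

Set aside $n_2=\lceil n/\log d\rceil$ subjects, put $n_1=n-n_2$, and write $s_i=s(O_i)$.
\begin{enumerate}
\item Compute the vector of $z$-scores
\[
z=\Big(\sum_{i\le n_1}s_i^2\Big)^{-1/2}\sum_{i\le n_1}s_iX_i .
\]
\item For $x=1,\dots,\lceil\sqrt{2\log d}\,\rceil$, form the vector with components $\sgn(z_j)1\{|z_j|\ge x\}$. If it is nonzero, normalize it to unit length and call it a \emph{screening seed}. The set of seeds consists of these vectors and the $d$ coordinate vectors.
\item With $H=\sum_{i>n_1}\psi(O_i)(X_iX_i'-I_d)$, select
\[
\hat S=\left\{j:\ |(Hw)_j|>\sqrt{n_2}\,(\log d)^2\ \text{for some seed }w\right\}.
\]
\item Take the seed $w$ that maximizes $\min_{j\in\hat S}|(Hw)_j|$. Put $\hat v_j=|\hat S|^{-1/2}\sgn\{(Hw)_j\}$ on $\hat S$ and $\hat v_j=0$ elsewhere. Replace $\hat v$ by $-\hat v$ if $\ip{\hat v}{z}<0$.
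\end{enumerate}
A screening seed defines a crude polygenic score $X'w$. In the main example, the sign of this score among early failures is a weak predictor of subtype. Step 3 uses it as a substitute label, which is available for unlabelled subjects as well.

\subsection{Practical considerations}

The algorithm does not use $k$, and it needs $s$ only up to a positive factor. In example (\ref{score}), once log time is standardized, it needs neither the effect size, the error rate nor the censoring distribution. The screening seeds cost $O(nd\sqrt{\log d})$ operations in total. The coordinate seeds cost $O(nd^2)$ and can be omitted in the range covered by (\ref{rstar}).

\section{Statistical Properties}

Limits are taken as $d\to\infty$. The following assumptions on model (\ref{latent}) are used.

\medskip
\noindent(A1) $U$ is standard normal or uniform on $\{\pm1\}$. Moreover, $\rho$ is bounded, $0\le\omega\le\rho^2$, $\omega<1$, and $n\le d^{O(1)}$.

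\noindent(A2) For constants $0<a<1$, $b\in\mathbb R$ and $0<r<\infty$,
\[
k=d^{a+o(1)},\qquad N=n\rho^4=d^{b+o(1)},\qquad \frac{n\cI}{2k\log d}\to r .
\]
(A3) The score $s$ is known up to a positive factor. A function $\psi$ is known such that $|\psi|\le1$ and $|\gamma|/\rho^2$ is bounded away from zero.

\noindent(A4) $1-\omega\ge d^{-o(1)}$.

\medskip
In the AFT model, (\ref{gam}) gives the condition on $\psi$ whenever $P(|\theta_Z|=\rho,C\ge-2)$ is bounded away from zero, and (A4) says that $\sigma^2\ge d^{-o(1)}$. Define the continuous nonincreasing function
\begin{equation}\label{phi}
\varphi(r)=\max_{0\le\beta\le1}\{\beta(1-a)-\beta(1+\beta)r\}=
\begin{cases}
1-a-2r, & r\le(1-a)/3,\\
(1-a-r)^2/(4r), & (1-a)/3\le r\le1-a,\\
0, & r\ge1-a.
\end{cases}
\end{equation}

\begin{thm}\label{upper}
Suppose that (A1)--(A3) hold. The following statements hold uniformly over $v\in\cV$.
\begin{enumerate}
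\item[(i)] If $b>a+\min\{a,\varphi(r)\}$, the algorithm returns $\hat v=v$ with probability converging to 1. If also $\varphi(r)<a$, the coordinate seeds can be omitted.
\item[(ii)] If $r>1-a$, put $\tilde v_j=k^{-1/2}\sgn(z_j)$ for the $k$ largest $|z_j|$ and $\tilde v_j=0$ otherwise. Then $\|\tilde v-v\|\to0$ in probability, for every $b$.
\end{enumerate}
\end{thm}

An estimate is said to have \emph{degree $D$} if it is square integrable and each of its components is a polynomial of degree at most $D$ in the entries of $X_1,\dots,X_n$. The coefficients may be arbitrary measurable functions of $O_1,\dots,O_n$, and they may depend on all parameters other than $v$. In particular, any weights computed from the survival times and labels are allowed. Write $|v|$ for the vector of absolute values, which is the normalized indicator of $S$.

\begin{thm}\label{lower}
Suppose that (A1), (A2) and (A4) hold, that $r<1-a$, and that $b<a+\min\{a,\varphi(r)\}$. Put
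\[
\Delta=\min\{a,\varphi(r)\}-(b-a)_+>0 .
\]
There is a prior on $\cV$ under which, uniformly over all estimates $\hat v$ of degree $D\le d^{\Delta/10}$,
\[
(\E\ip{\hat v}{v})^2\le d^{-\varphi(r)+o(1)}\,\E\|\hat v\|^2 .
\]
Consequently $\max_{v\in\cV}\E_v\|\hat v-v\|^2\ge1-d^{-\varphi(r)+o(1)}$. Both statements also hold for estimating $|v|$.
\end{thm}

The zero estimate has squared error one. Apart from boundary cases, the ranges of $(a,b,r)$ in the two theorems are complementary. For $a<b<\min(2a,1)$, the boundary is $\varphi(r)=b-a$, and solving this equation gives (\ref{rstar}). When $\varphi(r)<a$, a screening seed already has squared correlation $d^{-\varphi(r)-o(1)}$ with $v$ (Lemma \ref{seed}). Below the threshold, low-degree estimates therefore cannot improve even the exponent obtained from the $z$-scores alone.

The next result shows where the obstacle is statistical and where it is computational.

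\begin{thm}\label{stat}
Suppose that (A1) and (A2) hold.
\begin{enumerate}
\item[(i)] If $b>a$ and (A3) holds, an exhaustive search that uses only the $X_i$'s and $\psi(O_i)$'s identifies $S$ with probability converging to 1.
\item[(ii)] If $b<a$ and $r<1-a$, then $\inf_{\hat v}\max_{v\in\cV}\E_v\|\hat v-v\|^2\to1$, where the infimum is over all estimates.
\end{enumerate}
\end{thm}

Three special cases are of interest.

\emph{Two subtypes with opposite effects.} In example (\ref{score}), the critical expected number of labelled subjects is
\[
nf=\frac{2r^*(a,b)\,k\log d}{\rho^2(1-2e)^2I_C},\qquad a<b<\min(2a,1).
\]
This range of $b$ arises when labels are scarce or very unreliable. For $b\le a$, the threshold for consistent estimation has $1-a$ in place of $r^*$. If $a<1/2$ and $b\uparrow2a$, then $r^*$ tends to $1/2-a$ for $a\ge1/4$ and to $(1-\sqrt a)^2$ for $a\le1/4$. This is the detection boundary for sparse normal means (Donoho and Jin 2004). In this limit, labels that barely suffice to detect that some gene matters are enough to identify all important genes.

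\emph{Semi-supervised classification.} Table 1 compares $r^*$ with the earlier bounds for $a=0.4$. For reference, exact selection from the $z$-scores alone requires $r\ge(1+\sqrt a)^2\approx2.66$ (Genovese et al.\ 2012).

\begin{table}[h]
\centering
\caption{Critical values of $r$ for $a=0.4$.}
\begin{tabular}{lcccc}
\hline
$b$ & 0.45 & 0.50 & 0.60 & 0.70\\
\hline
Algorithm of Azar and Nadler (2024) & 0.550 & 0.500 & 0.400 & 0.300\\
Threshold $r^*(a,b)$ & 0.339 & 0.271 & 0.200 & 0.150\\
Lower bound of Azar and Nadler (2024) & 0.100 & 0.100 & 0.100 & 0.100\\
\hline
\end{tabular}
\end{table}

\emph{A single subtype.} Let $M=1$, and fix $0<\rho<1$ and a censoring distribution with $P(C\ge-2)>0$. Then $\cI=\rho^2I_C$, and (A2) forces $b=a$. Screening is consistent above $n=2k\log(d/k)/(\rho^2I_C)$, and low-degree estimates fail below it. This gives the exact constant for sparse linear regression, with or without censoring, for every $0<a<1$.

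\section{Discussion}

In the Gaussian model considered here, the value of imperfect labels has a simple description. Suppose that $r<1-a$ and $\varphi(r)<a$. The $z$-scores then supply a direction whose squared correlation with the truth is about $q=d^{-\varphi(r)}$. If $Nq$ exceeds $k$ by a power of $d$, one further pass through the data identifies every important gene. If it falls short by a power of $d$, no low-degree estimate improves the exponent of $q$. Missing labels, wrong labels and censoring enter this criterion only through $\cI$.

The results are asymptotic, and the logarithmic factors in the algorithm are chosen for ease of proof. Correlated or discrete genotypes, unequal effects, several unrelated coefficient vectors, and the boundary cases are not covered. It also remains open whether hardness below $r^*$ follows by reduction from a standard problem such as planted clique.

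\section*{References}
\begin{enumerate}
\item Arpino G, Venkataramanan R. (2023) Statistical-computational tradeoffs in mixed sparse linear regression. Conference on Learning Theory. arXiv:2303.02118.
\item Azar E, Nadler B. (2024) Semi-supervised sparse Gaussian classification: provable benefits of unlabeled data. Advances in Neural Information Processing Systems 37.
\item Bandeira AS, El Alaoui A, Hopkins SB, Schramm T, Wein AS, Zadik I. (2022) The Franz--Parisi criterion and computational trade-offs in high dimensional statistics. Advances in Neural Information Processing Systems 35.
\item Brennan M, Bresler G. (2020) Reducibility and statistical-computational gaps from secret leakage. Conference on Learning Theory.
\item Donoho D, Jin J. (2004) Higher criticism for detecting sparse heterogeneous mixtures. Annals of Statistics. 32: 962--994.
\item Donoho D, Jin J. (2009) Feature selection by higher criticism thresholding achieves the optimal phase diagram. Philosophical Transactions of the Royal Society A. 367: 4449--4470.
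\item Fan J, Liu H, Wang Z, Yang Z. (2018) Curse of heterogeneity: computational barriers in sparse mixture models and phase retrieval. arXiv preprint.
\item Genovese CR, Jin J, Wasserman L, Yao Z. (2012) A comparison of the lasso and marginal regression. Journal of Machine Learning Research. 13: 2107--2143.
\item Liu J, Huang J, Zhang Y, Lan Q, Rothman N, Zheng T, Ma S. (2013) Integrative analysis of prognosis data on multiple cancer subtypes using penalization. arXiv preprint.
\item Schramm T, Wein AS. (2022) Computational barriers to estimation from low-degree polynomials. Annals of Statistics. 50: 1833--1858.
\item St\"adler N, B\"uhlmann P, van de Geer S. (2010) $\ell_1$-penalization for mixture regression models. TEST. 19: 209--256.
\item Yi X, Wang Z, Yang Z, Caramanis C, Liu H. (2016) More supervision, less computation: statistical-computational tradeoffs in weakly supervised learning. Advances in Neural Information Processing Systems 29.
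\end{enumerate}

\section{Appendix}

Assumptions (A1) and (A2) hold throughout. Write $h=1-a$ and $L=\log d$. Let $X$ now denote the $n\times d$ covariate matrix, and put $O=(O_i)$, $U=(U_i)$ and $s=(s_i)$. Let $\hat s=s/\|s\|$, with any fixed unit vector used if $s=0$. The norm of a tensor is its Frobenius norm.

\subsection{Preliminary lemmas}

\begin{lem}\label{conc}
For every fixed $\epsilon>0$, $P(|\|s\|^2/(n\cI)-1|>\epsilon)=o(d^{-2})$. Moreover, $\rho\ip{\hat s}{U}=\|s\|+O_p(L)$.
\end{lem}

\begin{proof}
Both $U_i$ and $s_i/\rho=\E(U_i\mid O_i)$ are subgaussian with an absolute constant. Their tails beyond $L$ are smaller than every power of $d$, whereas $n$ and $1/\cI$ are at most powers of $d$. Truncating $s_i^2$ at $\rho^2L^2$ therefore changes the sample with probability $o(d^{-2})$ and changes the mean by $o(\cI)$. Since $n\cI/(\rho^2L^2)\ge d^{a-o(1)}$, the multiplicative Chernoff bound gives the first claim.

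The variables $s_i(\rho U_i-s_i)$ are independent and centered. Their variance is at most $\rho^2\E(s_i^2U_i^2)\le\rho^2L^2\cI+o(\cI)$. Their sum is thus $O_p(L\sqrt{n\cI})$, and dividing by $\|s\|$ gives the second claim.
\end{proof}

The lemma applies equally to the first $n_1\sim n$ subjects. Since $(I_d-\omega vv')^{1/2}=I_d-c_0vv'$ for some $c_0\in[0,1]$, it follows that
\begin{equation}\label{z}
z=g+\hat\mu\sqrt k\,v,\qquad g\sim N(0,I_d),\qquad \hat\mu=\{1+o_p(1)\}\sqrt{2rL}.
\end{equation}
Here $\hat\mu$ absorbs the term $-c_0\ip gv/\sqrt k$. With probability converging to 1, it lies between two deterministic sequences equivalent to $\sqrt{2rL}$. Each count of exceedances below can therefore be bounded by binomial counts formed from $g$.

\begin{lem}\label{seed}
If $\varphi(r)<a$, then with probability converging to 1, some screening seed satisfies $\ip wv^2\ge d^{-\varphi(r)-o(1)}$.
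\end{lem}

\begin{proof}
For $r<h$, define $t$ by $\sqrt t=\min\{2\sqrt r,(h+r)/(2\sqrt r)\}$. For $r\ge h$, put $t=h$. Let $u=(\sqrt t-\sqrt r)_+^2$. Checking the three cases of (\ref{phi}) gives
\[
u\le\varphi(r)<a,\qquad t\le h+u<1,\qquad h+2u-t=\varphi(r).
\]
Take the cutoff $x=\lceil\sqrt{2tL}\,\rceil$. Among the genes with $|z_j|\ge x$, let $k_+$ count the important genes with the correct sign, $k_-$ those with the wrong sign, and $k_0$ the unimportant genes.

By (\ref{z}) and the normal tail estimates, $k_+$ lies between two binomial variables whose means are $d^{a-u+o(1)}\to\infty$. The count $k_-$ is bounded by a binomial variable with mean $d^{a-(\sqrt t+\sqrt r)^2+o(1)}$, so $k_-=o_p(k_+)$. The count $k_0$ has mean $d^{1-t+o(1)}$, and $1-t\ge a-u$. Hence, with probability converging to 1,
\[
\ip wv^2=\frac{(k_+-k_-)^2}{k(k_++k_-+k_0)}\ge d^{\,2(a-u)-a-(1-t)-o(1)}=d^{-\varphi(r)-o(1)}.\qedhere
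\]
\end{proof}

The lower bounds use the following prior. Take $k$ disjoint blocks of $B=\lfloor d/k\rfloor$ coordinates. Let $e_1,\dots,e_k$ be independent, with $e_l$ uniform on the $2B$ signed coordinate vectors of block $l$. Put $v=k^{-1/2}\sum_le_l$.

For $0<\tau\le1$ and an independent $g\sim N(0,I_d)$, define
\begin{equation}\label{zeta}
\zeta=\|s\|v+\tau g,\qquad \cF=\sigma(O,\zeta).
\end{equation}
Given $O$, the pairs formed by $e_l$ and block $l$ of $\zeta$ are independent of one another and of $U$. Given $\cF$, the variables $e_1,\dots,e_k,U_1,\dots,U_n$ are therefore independent. Let $q_l$ be the probability, given $\cF$, that two independent posterior draws of $e_l$ occupy the same coordinate. The $q_l$'s are independent given $O$.

\begin{lem}\label{coll}
Fix $0<r_1<h$. There is a deterministic $q=d^{-\varphi(r_1)+o(1)}$ such that $\E(q_l\mid O)\le q$ on the event $\cG_0=\{\|s\|^2\le2r_1\tau^2kL\}$.
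\end{lem}

\begin{proof}
Condition on $O$. Put $\mu=\|s\|/(\tau\sqrt k)\le\sqrt{2r_1L}$ and $\Lambda(x)=e^{-\mu^2/2}\cosh(\mu x)$. The posterior probability of coordinate $j$ within its block is proportional to $\Lambda(\zeta_j/\tau)$. The mean of $q_l$ equals the mean posterior probability of the true coordinate. With $g_1,\dots,g_B$ independent standard normal,
\[
\E(q_l\mid O)=\E\frac{\Lambda(\mu+g_1)}{\Lambda(\mu+g_1)+\sum_{j=2}^B\Lambda(g_j)} .
\]
The variables $\Lambda(g_j)1\{|g_j|\le\mu+1\}$ have mean $P(|\mu+g_1|\le\mu+1)>2/3$. They are bounded by $e^{\mu^2/2+\mu}\le d^{r_1+o(1)}$. Since $B=d^{h+o(1)}$ and $r_1<h$, the Chernoff bound gives $\sum_{j\ge2}\Lambda(g_j)\ge B/2$, except with probability at most $d^{-2}$ for large $d$.

For $0\le\beta\le1$, we have $\min(1,y)\le y^\beta$. A change of measure and convexity give
\[
\E\Lambda(\mu+g_1)^\beta=\E\Lambda(g_1)^{1+\beta}\le e^{\mu^2\beta(1+\beta)/2}.
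\]
Thus $\E(q_l\mid O)\le2B^{-\beta}d^{r_1\beta(1+\beta)}+d^{-2}$. Choose $\beta$ as in (\ref{phi}).
\end{proof}

\subsection{Proofs of the theorems}

\begin{proof}[Proof of Theorem \ref{upper}]
(i) The seeds are independent of the last $n_2$ subjects. For a fixed unit vector $w$, the summands of $(Hw)_j$ are independent and uniformly subexponential. Bernstein's inequality, (\ref{second}) and a union bound show that, with probability at least $1-4d^2e^{-c_1L^2}$ for a constant $c_1>0$,
\begin{equation}\label{dev}
|(Hw)_j-n_2\gamma\ip wv v_j|\le\sqrt{n_2}\,L^2\quad\text{for all seeds $w$ and all $j$.}
\end{equation}
On this event $\hat S\subseteq S$.

If $\varphi(r)<a$, take the seed from Lemma \ref{seed}. Otherwise take a coordinate vector in $S$, for which $\ip wv^2=1/k$. In both cases,
\[
\frac{n_2\gamma^2\ip wv^2}{k}\ge d^{\,b-a-\min\{a,\varphi(r)\}-o(1)}>4L^4
\]
with probability converging to 1. This seed selects every gene in $S$, so $\hat S=S$.

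The seed chosen in Step 4 then also exceeds the cutoff at every $j\in S$. By (\ref{dev}), its signs are those of $\gamma\ip wv v_j$. Thus $\hat v=\pm v$ before the last operation. By (\ref{z}), $\ip vz>0$ with probability converging to 1, which fixes the sign.

(ii) Take $t\in(h,r)$. By (\ref{z}), all but $o_p(k)$ important genes satisfy $\sgn(v_j)z_j>\sqrt{2tL}$. The number of unimportant genes with $|z_j|>\sqrt{2tL}$ has mean at most $2d^{1-t}=o(k)$. Hence $\tilde v$ and $v$ differ in $o_p(k)$ coordinates.
\end{proof}

\begin{proof}[Proof of Theorem \ref{lower}]
Use the block prior. Put $\eta^2=\min(1-\omega,1/L)$ and $\tau^2=1-\eta^2$. By (A4), $1/\eta=d^{o(1)}$. Since $\omega\le\tau^2$, there is $c\in[0,1]$ with $\tau^2(1-c)^2=\tau^2-\omega$. Then $\tau^2(I_d-cvv')^2=\tau^2I_d-\omega vv'$. The data can therefore be generated as
\begin{equation}\label{split}
X=\rho Uv'+\tau G(I_d-cvv')+\eta\tilde G,
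\end{equation}
where $G$ and $\tilde G$ are independent standard Gaussian matrices.

\medskip\noindent\emph{Step 1: separating the $z$-scores from the rest of the data.}
Let $R$ be an $O$-measurable $n\times(n-1)$ matrix whose columns complete $\hat s$ to an orthonormal basis. Write $G=\hat sg'+RG^*$, where $g$ and $G^*$ are independent standard Gaussian arrays. Define $\zeta$ and $\cF$ by (\ref{zeta}), and put
\[
\xi_l=\ip{\zeta}{e_l}-\E(\ip{\zeta}{e_l}\mid\cF),\qquad \bar\xi=\E(\tau\ip gv\mid\cF).
\]
Since $\tau\ip gv=\ip\zeta v-\|s\|$, we have $\tau\ip gv=\bar\xi+k^{-1/2}\sum_l\xi_l$. Define four signal matrices, with $n$, $n-1$, $k$ and $1$ rows:
\[
\Gamma_1=\frac{\sqrt2}{\eta}(\rho U-s)v',\qquad
\Gamma_2=\frac{\sqrt2\,\tau}{\eta}G^*(I_d-cvv'),\qquad
\Gamma_3=\frac{2c}{\eta}\,\xi v',\qquad
\Gamma_4=\frac{2c}{\eta}\,\bar\xi v'.
\]
Let $\Xi_j$ be $\Gamma_j$ plus new independent standard Gaussian noise. Stack these matrices as $\Gamma$ and $\Xi$, and consider
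\begin{equation}\label{recon}
\hat s\zeta'+\frac{\eta}{\sqrt2}(\Xi_1+R\,\Xi_2)-\frac\eta2\,\hat s\left(k^{-1/2}\mathbf 1'\Xi_3+\Xi_4\right).
\end{equation}
Without the new noise, this expression equals $\rho Uv'+\tau G(I_d-cvv')$. The new noise contributes independent Gaussian columns with covariance
\[
\frac{\eta^2}{2}(I_n+RR'+\hat s\hat s')=\eta^2I_n .
\]
By (\ref{split}), we may take $X$ to be (\ref{recon}). Given $\cF$, an estimate of degree $D$ is then a polynomial of degree at most $D$ in $\Xi$.

\medskip\noindent\emph{Step 2: reduction to cumulants.}
We use Theorem 2.2 of Schramm and Wein (2022), in its cumulant form. Let $(x,\Gamma)$ have finite moments, with $x$ scalar, and let $\Xi$ be $\Gamma$ plus independent standard Gaussian noise. Every polynomial $F$ of degree at most $D$ satisfies
\[
\{\E F(\Xi)x\}^2\le\E F(\Xi)^2\sum_{|\alpha|\le D}\frac{\kappa_\alpha^2}{\alpha!},
\]
where $\kappa_\alpha$ is the joint cumulant of $x$ and the entries of $\Gamma$, taken with multiplicities $\alpha$.

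Apply this given $\cF$ to each component of $v$. Let $\kappa_p$ be the conditional joint cumulant tensor of $v$ and $p$ copies of $\Gamma$. The Cauchy--Schwarz inequality, first over components and then over $\cF$, gives
\begin{equation}\label{sw}
(\E\ip{\hat v}{v})^2\le\E\|\hat v\|^2\left\{P(\cG^c)+\sum_{p=0}^D\frac{\E(1_{\cG}\|\kappa_p\|^2)}{p!}\right\}
\end{equation}
for every $\cG\in\cF$. On $\cG^c$ we have used only $\|v\|=1$.

Fix $r_1\in(r,h)$ so close to $r$ that $\min\{a,\varphi(r_1)\}-(b-a)_+>0.9\Delta$. Take $q$ and $\cG_0$ from Lemma \ref{coll}, and let
\[
\cG=\cG_0\cap\{\|\zeta\|_\infty\le L\}\cap\{|\bar\xi|\le L\}.
\]
The variable $\bar\xi$ is subgaussian, being a conditional mean of a $N(0,\tau^2)$ variable. Since $\tau\to1$, Lemma \ref{conc} and Gaussian tail bounds give $P(\cG^c)=o(d^{-2})$.

Given $\cF$, $v$ and $U$, the rows of $\Gamma_2$ are independent. Each has moment generating function
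\[
\lambda\mapsto\exp(\tau^2\|\lambda\|^2/\eta^2)\,\exp(-\omega\ip\lambda v^2/\eta^2).
\]
The first factor is deterministic. In the logarithm of the formal joint moment series, it does not affect any cumulant that has $v$ as an argument. The second factor is the moment generating function of $Av$, where $A$ is an independent standard normal variable multiplied by the imaginary number $\sqrt{-2\omega}/\eta$. In computing $\kappa_p$, we may therefore replace each row of $\Gamma_2$ by such an $Av'$.

Every row $i$ of $\Gamma$ now has the form $A_iv'$. Call $e_1,\dots,e_k$ the \emph{block variables}, and call the $2n-1$ multipliers from $\Gamma_1$ and $\Gamma_2$ the \emph{subject variables}. Given $\cF$, all of these are independent, and the subject variables are centered. Each multiplier from $\Gamma_3$ is a centered function of one block variable, and the multiplier from $\Gamma_4$ is constant. On $\cG$, the multipliers of the last two kinds are bounded by $4L/\eta$.

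Different blocks occupy different coordinates, so
\begin{equation}\label{expand}
\|\kappa_p\|^2=k^{-1-p}\sum_{l_0,\dots,l_p}\ \sum_{i_1,\dots,i_p}
\left\|\kappa(e_{l_0},A_{i_1}e_{l_1},\dots,A_{i_p}e_{l_p})\right\|^2,
\end{equation}
where $\kappa$ denotes the joint cumulant tensor given $\cF$.

\medskip\noindent\emph{Step 3: the nonzero terms.}
Associate a multigraph with each term of (\ref{expand}). Its vertices are the block and subject variables on which the term depends. For $\nu=1,\dots,p$, an edge joins $e_{l_\nu}$ to the variable that determines $A_{i_\nu}$. It is a loop at $e_{l_\nu}$ if $A_{i_\nu}$ comes from $\Gamma_4$.

Call the distinct members of $e_{l_0},\dots,e_{l_p}$ \emph{column vertices}, and let $V$ be their number. Call the remaining vertices \emph{free}. Let $J_1$ and $J_2$ be the numbers of free subject variables and free block variables, and put $J=J_1+J_2$.

If the graph is disconnected, the arguments split into two independent groups, and the cumulant is zero. If a free vertex has degree one, its multiplier is centered and independent of every other factor. Each product in the expansion of the cumulant into moments is then zero. No edge joins two free vertices. Hence every nonzero term satisfies
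\begin{equation}\label{graph}
V-1+J\le p,\qquad 2J\le p .
\end{equation}

\medskip\noindent\emph{Step 4: the size of a term.}
The cumulant is a sum, over partitions $\pi$ of $\{0,\dots,p\}$, of tensor products of moments, with coefficients of absolute value $(|\pi|-1)!$. These absolute values count the ordered partitions whose first part contains $0$. Their sum is therefore at most $(p+1)^p$.

Each moment factorizes over the independent variables. Let $\tilde e_l$ be an independent posterior copy of $e_l$. For a bounded real function $\chi$ and $j\ge1$,
\begin{equation}\label{tensor}
\|\E\{\chi(e_l)e_l^{\otimes j}\mid\cF\}\|^2
=\E\{\chi(e_l)\chi(\tilde e_l)\ip{e_l}{\tilde e_l}^j\mid\cF\}
\le\|\chi\|_\infty^2\,q_l .
\end{equation}
For $j=0$, the same bound holds without $q_l$. In every partition, each column vertex occurs with $j\ge1$ in at least one part, and so contributes a factor $q_l$ to the squared norm.

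A subject variable $A_i$ of degree $j_i$ contributes at most $\E(|A_i|^{2j_i}\mid\cF)$ to the squared norm, by Jensen's inequality. This quantity depends on $O_i$ alone for rows of $\Gamma_1$, and it is constant for rows of $\Gamma_2$. By (A1), its mean is at most $(16\rho^2j_i/\eta^2)^{j_i}$. Thus, on $\cG$, a term of (\ref{expand}) is at most
\[
(p+1)^{2p}(4L/\eta)^{2p}\prod_{\text{column vertices}}q_l\ \prod_{\text{subject variables}}\E(|A_i|^{2j_i}\mid\cF).
\]
Take expectations, first given $O$ by Lemma \ref{coll}, and then over the independent $O_i$'s. In a nonzero term, each $j_i\ge2$ and $\sum_ij_i\le p$. Since $\rho$ is bounded, the expectation over $\cG$ is, for $p\ge1$, at most
\begin{equation}\label{term}
(Kp^3)^p\,q^V\rho^{4J_1}.
\end{equation}
Here and below, $K=d^{o(1)}$ does not depend on $p$ and may change from line to line.

\medskip\noindent\emph{Step 5: summation.}
Given $(V,J_1,J_2)$, the vertices can be chosen in at most $k^V(2n)^{J_1}k^{J_2}$ ways. The indices can then be chosen in at most $(p+1)^{p+1}(p+2)^p$ ways.

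Put $Q=\max(1,kq)$ and $\Theta=Q(N+k)/k^2$. For large $d$, we have $1\le Q\le N+k$. By (\ref{graph}),
\[
k^{-1-p}(kq)^VN^{J_1}k^{J_2}\le q\,k^{-p}Q^{p-J}(N+k)^J\le q\,\Theta^{p/2}.
\]
There are at most $(p+1)^3$ triples $(V,J_1,J_2)$, and $p!\ge(p/3)^p$. Combining these facts with (\ref{expand}) and (\ref{term}) gives
\[
\frac{\E(1_{\cG}\|\kappa_p\|^2)}{p!}\le q\left(Kp^4\Theta^{1/2}\right)^p,\qquad p\ge1 .
\]
For $p=0$, the bound $q$ follows from (\ref{tensor}) and Lemma \ref{coll}.

By the choice of $r_1$, we have $\Theta\le d^{-0.9\Delta+o(1)}$. For $D\le d^{\Delta/10}$, it follows that $KD^4\Theta^{1/2}\to0$. The expression in braces in (\ref{sw}) is therefore at most $2q+o(d^{-2})$. Letting $r_1\downarrow r$ proves the first claim. The second follows by expanding $\E\|\hat v-v\|^2$ and minimizing over $\E\|\hat v\|^2$.

For $|v|$, replace the first argument $e_{l_0}$ in (\ref{expand}) by $|e_{l_0}|$. The bound in (\ref{tensor}) still holds, because the inner products vanish unless $e_l$ and $\tilde e_l$ occupy the same coordinate. The rest of the proof is unchanged.
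\end{proof}

\begin{proof}[Proof of Theorem \ref{stat}]
(i) Let $H_1$ be the analogue of $H$ for the first $n_1$ subjects. Since $\log|\cV|\le k\log(2d)$, Bernstein's inequality gives
\[
\max_{w\in\cV}|w'H_1w-n_1\gamma\ip wv^2|=O_p(\sqrt{nkL}+kL).
\]
This is $o_p(n\rho^2)$ when $b>a$. The maximizer of $|w'H_1w|$ over $\cV$ therefore satisfies $\ip wv^2\to1$ in probability. Use it as the only seed in Step 3. Then (\ref{dev}) and $b>a$ give $\hat S=S$ with probability converging to 1.

(ii) Since $\cI\le\rho^2$, we have $\rho^2\le N/(n\cI)=d^{b-a+o(1)}$. Use the block prior, and put $\eta^2=1/L$, $\tau^2=1-\eta^2$ and $y=\omega/\eta^2\to0$. Generate $X=X^{(0)}+X^{(1)}$, where
\[
X^{(0)}=sv'+\tau G,\qquad X^{(1)}=(\rho U-s)v'+\tilde G(\eta^2I_d-\omega vv')^{1/2}.
\]
Let $\cF_0=\sigma(O,X^{(0)})$. Given $O$, the vector $\zeta=X^{(0)\prime}\hat s$ is sufficient for $v$ in $X^{(0)}$ and has the form (\ref{zeta}). Lemmas \ref{conc} and \ref{coll}, together with (\ref{tensor}), give $\E\|\E(v\mid\cF_0)\|^2\to0$.

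Given $(v,O)$, the rows of $X^{(1)}/\eta$ are independent of each other and of $X^{(0)}$. Each differs from $N(0,I_d)$ only in the direction $v$. In that direction, its distribution is that of $\sqrt{1-y}\,(A+g_1)$, where $g_1$ is standard normal and
\[
A=\frac{\rho U_i-s_i}{\eta\sqrt{1-y}} .
\]
The variable $A$ is centered given $O_i$, and its unconditional subgaussian norm is $O(\rho/\eta)=o(1)$.

Comparing first with $N(0,1-y)$ shows that the Kullback--Leibler divergence of this distribution from $N(0,1)$ is at most $y^2$ plus the divergence of $A+g_1$ from $N(0,1)$. The latter is at most the chi-square divergence $\E(e^{A\tilde A}-1-A\tilde A\mid O_i)$, where $\tilde A$ is a conditionally independent copy of $A$. The mean of this bound is at most $\E(A^4e^{A^2})=O(\rho^4L^2)$. Summing over rows, the mutual information between $v$ and $X^{(1)}$ given $\cF_0$ is $O(NL^2)=o(k)$.

The $e_l$'s are independent given $\cF_0$. Their individual conditional mutual informations with $X^{(1)}$ therefore sum to $o(k)$. By Pinsker's inequality,
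\[
\E\|\E(v\mid\cF_0,X^{(1)})-\E(v\mid\cF_0)\|^2
=\frac1k\sum_{l=1}^k\E\|\E(e_l\mid\cF_0,X^{(1)})-\E(e_l\mid\cF_0)\|^2\to0 .
\]
The Bayes risk tends to one even when $X^{(0)}$ and $X^{(1)}$ are both observed. The zero estimate has risk one, which completes the proof.
\end{proof}

\end{document}
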